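# How Many Entries Must a User Read? Tight Bounds for Key-Value Statistics Estimation with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Protocols that collect key-value data under local differential privacy (LDP) usually sample before they perturb. In $PrivKVM^*$ a user looks up a random key of the domain, and in PCKV she draws a random pair from her own set. We determine how far this design can be improved when each user may make $t$ adaptive reads of either kind, over any number of rounds. Suppose that there are $d$ keys, that each of $n$ users holds at most $s$ pairs and knows how many, that $2\le s\le d/2$, and that $\epsilon\le\ln(d/s)$. For $n$ above an explicit threshold, we find the optimal worst-case mean square error of key frequencies up to absolute constants. We also do so for means, when every key has frequency at least $s/(2d)$. A one-round protocol attains both bounds. Until the error of unrestricted protocols is reached, $t$ reads reduce the error by a factor of order $t\min\{t,\max(1,\log(2/\epsilon))\}$, which is quadratic in $t$ for small $\epsilon$. For certain parameters with large $\epsilon$, combining the two kinds of read beats either kind alone by a factor $\Omega(d^{1/6})$. Finally, if users have only lookups and do not know their set sizes, as in $PrivKVM^*$, then for $\epsilon\le1$ and large $n$, even $s$ lookups improve on one by only a constant factor.

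**Index Terms**—Key-value data, local differential privacy, sampling, query complexity, minimax lower bound.

## 1 Introduction

Service providers collect key-value records, such as sensor readings and application usage times, to learn how often each key occurs and what its average value is. Local differential privacy (LDP) [4] allows this without a trusted collector, because every user randomizes her data on her own device. The standard LDP protocols for such data inspect only a small part of a user's set. They read it in one of two ways.

- **Looking up a key.** PrivKV [2] and its successor $PrivKVM^*$ [1] choose a key from a public domain and check whether the user holds it. This suits a device that must wake a sensor or query an application for each entry.
- **Drawing a pair.** PCKV [3] picks a random pair among those the user holds. This suits a large domain, where most lookups find nothing.

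Ye et al. [1] designed $PrivKVM^*$ to combine the strengths of both approaches. They observed that drawing does not fit their protocol, since it samples from a different domain, and used two phases of lookups instead. Protocols that read the whole set achieve a lower worst-case error than either approach [5], [6]. However, these results do not say how the error depends on the number of reads, whether the two kinds of read can help each other, or what $PrivKVM^*$ gives up by ignoring the set size.

In this paper, we answer these questions. There are $n$ users and $d$ keys, and each user holds at most $s$ pairs and may make $t$ reads. We assume throughout that $2\le s\le d/2$ and $0<\epsilon\le\ln(d/s)$. Put

$$\Lambda=\max\{1,\log_2(2/\epsilon)\},\qquad \tau=t\min\{t,\Lambda\},\qquad \rho=\min\Big\{s,\frac{d}{se^\epsilon}\Big\},$$

$$V=\frac{se^\epsilon}{(e^\epsilon-1)^2}\max\Big\{1,\frac\rho\tau\Big\}.\tag{1}$$

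Our contributions are as follows.

- **A tight trade-off.** When users know their set sizes and $n\ge d^2V/s^2$, the optimal worst-case error for frequencies is $\Theta(V/n)$. For means it is $\Theta(\min\{1,d^2V/(s^2n)\})$ for every $n$, provided that all keys have frequency at least $s/(2d)$. A one-round protocol, ProbeKV, attains these bounds, and the lower bounds allow any number of rounds (Theorem 7.4). Hence $\Theta(\max\{\sqrt\rho,\rho/\Lambda\})$ reads are necessary and sufficient to match unrestricted protocols up to a constant.
- **The value of combining the two reads.** For $\epsilon\le\ln3$, ProbeKV uses only one kind of read. At certain parameters with large $\epsilon$, one draw followed by lookups estimates means better, by a factor $\Omega(d^{1/6})$, than every protocol with the same number of reads of a single kind (Theorem 7.5).
- **The cost of ignoring the set size.** Suppose that users have only lookups and do not know their set sizes, and that $\epsilon\le1$ and $t\le s$. Once $n\epsilon^2\ge d^{2t+3}$, the optimal frequency error is $\Theta(d/(n\epsilon^2))$, which one lookup attains. For $s\le d^{1/4}$ and $n\epsilon^2\ge d^{2\lceil\Lambda\rceil+3}$, we also determine the transition to this rate (Theorem 7.6).

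All these bounds are worst-case. They do not contradict the gains that the second phase of $PrivKVM^*$ brings on skewed data.

Section 2 discusses related work, Section 3 defines the model, and Section 4 places the existing protocols in it. Section 5 presents ProbeKV and Section 6 analyzes it. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

Padding a set and sampling one item was introduced by Qin et al. [7]. Wang et al. [8] showed that this sampling can amplify privacy, and PCKV [3] carries the idea over to key-value data.

The closest results concern users who read their whole sets. Zhou et al. [6] give nearly matching bounds on the $\ell_\infty$ error for sparse vectors. S. Wang et al. [5] prove that the optimal squared error per key is $\Theta(s/(n\epsilon^2))$ for $\epsilon\le1$ and large $n$. Their Collision mechanism attains it by reading all $s$ pairs. This is the case $\tau\ge\rho$ of (1), and our hard distributions randomize the block structure of theirs. Acharya et al. [9] study when interaction helps in sparse estimation, without limiting reads. Blocki et al. [10] study sublinear-time algorithms in the central model.

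Several of our tools are known. The Fisher information method for interactive LDP protocols is that of Barnes et al. [11]. Nisan and Szegedy [12] used Chebyshev polynomials to approximate OR with quadratically small degree. Trade-offs between the degree and the coefficient size of such polynomials appear in Servedio et al. [13] and in Huang and Viola [14]. Markov-type inequalities for polynomials with positive coefficients go back to Lorentz [15], and the functions in Section 7 are the conical juntas of [16]. Our reports resemble those of subset selection [17], and one branch of our sampler follows the coverage method of Karp et al. [18]. Theorem 7.6 uses moment matching, in the spirit of [19].

## 3 Preliminaries and Problem Definition

### 3.1 Local Differential Privacy

A protocol is an exchange of messages between the collector and the users. It may have any number of rounds and may return to the same user. Every party has private coins and memory. The *transcript* consists of all messages, including any public coins. We assume that there are finitely many possible transcripts, but place no bound on their number.

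**Definition 1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if replacing one user's set by any other set changes the probability of each transcript by a factor of at most $e^\epsilon$.

### 3.2 Lookups and Draws

A user accesses her set $S$ through two operations, both called *reads*.

- A *lookup* of key $k$ returns its value, or reports that $k$ is absent.
- A *draw* returns a uniformly random pair of $S$.

**Definition 2 ($t$-read protocol).** A $t$-read protocol is an $\epsilon$-LDP protocol in which each user is told $|S|$ and makes at most $t$ reads in total. She may choose them adaptively and need not disclose them. The protocol is *size-oblivious* if she is not told $|S|$ and makes only lookups.

With $t=d$, this definition covers all $\epsilon$-LDP protocols.

### 3.3 Problem Definition

The keys are $1,\dots,d$ and the values lie in $[-1,1]$. The users' sets are independent samples from an unknown distribution, the *population*, on sets of at most $s$ pairs with distinct keys. Let $f_k$ be the probability that a user holds key $k$, and let $\Psi_k$ be its mean value among holders. We use the error measures of [1]:

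$$MSE_f=\frac1d\sum_k\mathbb E(\tilde f_k-f_k)^2,\qquad MSE_\Psi=\frac1d\sum_k\mathbb E(\tilde\Psi_k-\Psi_k)^2 .$$

We take the worst case of $MSE_f$ over all populations. The mean of an arbitrarily rare key cannot be estimated, so we take the worst case of $MSE_\Psi$ over *balanced* populations, those with $f_k\ge s/(2d)$ for all $k$. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

**TABLE 1. Notations**

| Symbol | Description |
|---|---|
| $n,\ d,\ s$ | numbers of users and keys; maximum set size |
| $t$ | number of reads per user |
| $\Lambda,\ \tau,\ \rho,\ V$ | the quantities in (1) |
| $\nu$ | $e^\epsilon-1$ |
| $A,\ \lambda$ | $\nu/2$ and $e^\epsilon+1$ |
| $D$ | $d+s$, the number of keys after padding |

## 4 Existing Key-Value Perturbation with LDP

### 4.1 $PrivKVM^*$

In the first phase of $PrivKVM^*$ [1], a user looks up one uniformly random key and reports a perturbed answer. In the second phase she does the same with a key that was found to be popular. It is therefore a size-oblivious 2-read protocol.

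$PrivKVM^*$ also reports a count and a mean for each bucket of a partition of $[-1,1]$. It rounds a value $v$ in bucket $[\alpha,\beta]$ to $\beta$ with probability $(v-\alpha)/(\beta-\alpha)$, and to $\alpha$ otherwise. The result is tagged with its bucket. We reuse this unbiased rounding and call a tagged endpoint a *symbol*.

### 4.2 PCKV

PCKV [3] pads the set with dummies, draws one pair and perturbs it, so it is a 1-read protocol. For $\epsilon\le1$ and padding length $s$, its two variants have $MSE_f=O(s^2/(n\epsilon^2))$ and $O(d/(n\epsilon^2))$. One lookup with randomized response also gives $O(d/(n\epsilon^2))$. See [5, Section 3.1] for these three bounds.

## 5 ProbeKV

### 5.1 Key Idea

ProbeKV rests on two observations. First, lookups and draws are two ways to sample the intersection of the user's set with another set $B$. One can pick an element of $B$ and look it up, or draw from the user's set and test membership in $B$. It is best to sample from the smaller set.

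Second, privacy constrains only the distribution of the report, after averaging over the secret reads. When $\epsilon$ is small, the user can react strongly to what she sees, as long as these reactions cancel on average.

For example, fix three keys and let $a=1/(1+e^\epsilon)$ with $\epsilon\le\ln3$. The user looks up two of the keys at random. She reports 1 with probability $a+\frac32(1-2a)$ if she holds exactly one of the two, and with probability $a$ otherwise. This is exactly randomized response on the bit "I hold some but not all of the three keys". Two reads have thus covered three keys. Chebyshev polynomials extend this effect to order $t^2$ keys.

### 5.2 Masks and Probes

The user pads her set to exactly $s$ pairs with dummy keys from $\{d+1,\dots,D\}$, and rounds each value to a symbol. Call the resulting set of key-symbol pairs $X$. A user with more than $s$ pairs acts as if her set were empty. Since she knows $|S|$, she can simulate a read of $X$ with at most one read of $S$. She rounds a value when she first sees it and remembers the result.

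A *mask* $\omega=(B,\sigma)$ consists of a set $B$ of $M$ keys from $\{1,\dots,D\}$, together with a sign $\sigma(k,a)=\pm1$ for every $k\in B$ and every symbol $a$. Let $U$ be the uniform distribution on masks. The mask *marks* $(k,a)$ if $k\in B$ and $\sigma(k,a)=1$. Let $H$ be the number of marked elements of $X$, and put $m=\min\{s,M\}$.

A *probe* looks up a uniform key of $B$ if $M\le s$, and draws from $X$ otherwise. It *hits* if it finds a marked element. A probe therefore costs one read and hits with probability $H/m$.

### 5.3 Response Function and Parameters

Let $r_0$ be the largest integer $r\le t$ such that $r=1$ or $4^{r-1}A\le1$. Choose positive integers $r$ and $w$ that maximize $\gamma=r^2w$ subject to

$$r\le r_0,\qquad rw\le t,\qquad r^2w\le\max\{1,\rho/2\}.$$

Set $M=2\gamma$ if $d\le s^2e^\epsilon$, and $M=\lfloor D/(\lambda\gamma)\rfloor$ otherwise. With $T_r$ the Chebyshev polynomial of degree $r$, define

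$$\phi(p)=\tfrac12\Big(1-T_r\big(2(1-p)^w-1\big)\Big).$$

On $[-1,1]$ we have $|T_r|\le1$, $|T_r'|\le r^2=T_r'(1)$ and $|T_r''|\le r^2(r^2-1)/3$. Hence, on $[0,1]$,

$$0\le\phi\le1,\qquad \phi(0)=0,\qquad |\phi'|\le\gamma=\phi'(0),\qquad |\phi''|\le\gamma^2.\tag{2}$$

### 5.4 Overall Algorithm

Each user runs Algorithm 1 once and sends the resulting mask.

**Algorithm 1** ProbeKV (user side)

```
Input:  the padded set X; parameters r, w, M, A
Output: a mask
1:  if A ≤ 1 then
2:      Sample ω from U
3:      Run r groups of w probes on ω; let J count the groups with a hit
4:      G = (−1)^J · binom(2r, 2J) / binom(r, J)
5:      With probability (1 − A·G)/2, return ω
6:  else, with probability A·w·s·M/(2·m·D), do          // here r = 1
7:      Draw (k, a) from X
8:      Sample ω from U conditioned on marking (k, a)
9:      Choose i uniformly from {0, ..., w − 1}; run i probes on ω
10:     If none of them hits, return ω
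11: return a fresh sample from U
```

### 5.5 Collector-Side Aggregation

Fix an element $(k,a)$ of $X$. Let $H'$ be the number of other marked elements of $X$, under $U$ conditioned on $k\in B$. Its law depends only on $D$, $M$ and $s$. The collector computes

$$\kappa=\frac{AM}{2D}\,\mathbb E\Big[\phi\Big(\frac{H'+1}m\Big)-\phi\Big(\frac{H'}m\Big)\Big],\qquad Z_{k,a}(\omega)=\frac{\mathbf 1\{k\in B\}\,\sigma(k,a)}{\kappa}.$$

Let $\tilde c_{k,a}$ be the average of $Z_{k,a}$ over the $n$ reports. For a bucket with symbols $\alpha$ and $\beta$, the estimated frequency is $\tilde\Phi=\tilde c_{k,\alpha}+\tilde c_{k,\beta}$ and the estimated value sum is $\tilde u=\alpha\tilde c_{k,\alpha}+\beta\tilde c_{k,\beta}$. The estimated mean is $\tilde u/\tilde\Phi$ clipped to $[-1,1]$, or 0 if $\tilde\Phi\le0$. The single bucket $[-1,1]$ gives $\tilde f_k$ and $\tilde\Psi_k$.

## 6 Privacy and Accuracy Analysis

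We first record the properties of the parameters. Theorems 6.2 and 6.3 then give the privacy and accuracy guarantees.

**Lemma 6.1.** The parameters satisfy

$$\gamma\ge\frac{\min\{\tau,\rho\}}8,\qquad 2\gamma\le m,\qquad \frac{\gamma sM}{mD}\le\frac1\lambda,\qquad \frac{Dm^2}{M\gamma^2}\le\frac{4se^\epsilon\rho}{\gamma}.$$

PROOF. We have $r_0\ge\min\{t,\Lambda\}/3$. This is clear for $\epsilon\ge1$. For $\epsilon<1$ it follows from $A\le\epsilon$, which gives $r_0\ge\min\{t,\max(1,(\Lambda-1)/2)\}$. Hence $r_0^2\lfloor t/r_0\rfloor\ge\tau/6$.

Move from $(1,1)$ to $(r_0,\lfloor t/r_0\rfloor)$ by raising one coordinate by 1 at a time. Each step multiplies $r^2w$ by at most 4. The last feasible pair therefore has $r^2w\ge\min\{\tau/6,\rho/8\}$.

Next, $2\gamma\le s$ and $\lambda\gamma s\le D$. For $\gamma=1$ these follow from $s\ge2$ and $se^\epsilon\le d$. Otherwise they follow from $\gamma\le\rho/2$ and $\lambda\le2e^\epsilon$.

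If $d\le s^2e^\epsilon$, then $m=M=2\gamma$ and $Dm^2/(M\gamma^2)=2D/\gamma\le4d/\gamma$. Otherwise $M\ge s$, so $m=s$. In that case $D/(2\lambda\gamma)\le M\le D/(\lambda\gamma)$, which gives $Dm^2/(M\gamma^2)\le4e^\epsilon s^2/\gamma$. The remaining claims follow in both cases, since $se^\epsilon\rho=\min\{d,s^2e^\epsilon\}$. □

**Theorem 6.2.** ProbeKV makes at most $t$ reads and is $\epsilon$-LDP. Given $X$, its report has density

$$1+A\big(\phi(H/m)-\bar\phi\big)\tag{3}$$

with respect to $U$, where $\bar\phi=\mathbb E_U\,\phi(H/m)$ does not depend on $X$.

PROOF. Each branch makes at most $rw\le t$ reads. Write $p=H/m$.

*Case 1: $A\le1$.* For $J\in\{0,r\}$ we have $|G|=1$. Otherwise $\binom{2r}{2J}\le2^{2r-1}$ and $\binom rJ\ge2$. So $|G|\le4^{r-1}\le1/A$, and Line 5 uses a valid probability.

Given $\omega$, the count $J$ is binomial with $r$ trials and success probability $1-(1-p)^w$, which we write as $\sin^2\vartheta$. Thus

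$$\mathbb E[G\mid\omega]=\sum_j(-1)^j\binom{2r}{2j}\sin^{2j}\vartheta\,\cos^{2r-2j}\vartheta=\cos2r\vartheta=1-2\phi(p).$$

The masks returned in Line 5 have density $(1-A)/2+A\phi(p)$.

*Case 2: $A>1$.* Here $\phi(p)=1-(1-p)^w$. By Lemma 6.1, the probability in Line 6 is at most $A/(2\lambda)\le1/4$. A given element is marked with probability $M/(2D)$, so Lines 7–8 produce the density $2DH/(sM)$. Line 10 accepts with probability $\frac1w\sum_{i<w}(1-p)^i=\phi(p)/(wp)$. The product of these three factors is $A\phi(p)$.

In both cases Line 11 adds a constant to the density, and normalization gives (3). By symmetry, $\bar\phi$ is the same for all $X$. By (2) and Lemma 6.1,

$$A\bar\phi\le A\gamma\,\frac{sM}{2mD}\le\frac14.$$

The ratio of two densities (3) is therefore at most $1+A/(1-A\bar\phi)\le1+2A=e^\epsilon$. Averaging over the rounding preserves this bound. □

**Theorem 6.3.** For every $X$, every key $k\le d$ and every symbol $a$,

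$$\mathbb E Z_{k,a}=\mathbf 1\{(k,a)\in X\},\qquad \mathbb EZ_{k,a}^2\le2560\,V\big(1+e^\epsilon\mathbf 1\{k\text{ is held}\}\big).$$

Hence, for any number of buckets, $\tilde\Phi$ and $\tilde u$ are unbiased with variance $O(V(1+e^\epsilon f_k)/n)$. Moreover $MSE_f=O(V/n)$, and on balanced populations $MSE_\Psi=O(\min\{1,d^2V/(s^2n)\})$.

PROOF. We have $\mathbb EH'\le sM/(2D)$, and (2) gives $\phi'(p)\ge\gamma-\gamma^2p$. With Lemma 6.1 and $\lambda\ge2$, this yields

$$\kappa\ge\frac{AM}{2D}\cdot\frac\gamma m\Big(1-\frac{\gamma sM}{2mD}-\frac\gamma{2m}\Big)\ge\frac{AM\gamma}{4Dm}.$$

If $(k,a)\notin X$, the density (3) does not depend on $\sigma(k,a)$, so $\mathbb EZ_{k,a}=0$. If $(k,a)\in X$, the definition of $\kappa$ gives $\mathbb EZ_{k,a}=1$.

Next, $\mathbb E_U[H\mid k\in B]\le sM/(2D)+\frac12\mathbf 1\{k\text{ is held}\}$. Using $\phi(p)\le\gamma p$ in (3), we get

$$\Pr[k\in B]\le\frac MD\Big(1+\frac14+\frac A4\mathbf 1\{k\text{ is held}\}\Big).$$

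Therefore

$$\mathbb EZ_{k,a}^2=\frac{\Pr[k\in B]}{\kappa^2}\le\frac{80}{\nu^2}\cdot\frac{Dm^2}{M\gamma^2}\big(1+e^\epsilon\mathbf 1\{k\text{ is held}\}\big),$$

and Lemma 6.1 gives the stated bound. The variance bounds follow by independence of the users. The bound on $MSE_f$ follows because $\frac1d\sum_ke^\epsilon f_k\le e^\epsilon s/d\le1$.

For means, let $u=f_k\Psi_k$. We claim that

$$|\tilde\Psi_k-\Psi_k|\le4\big(|\tilde u-u|+|\tilde f_k-f_k|\big)/f_k.$$

If $\tilde f_k\ge f_k/2$, this follows from $\tilde u/\tilde f_k-\Psi_k=(\tilde u-u-\Psi_k(\tilde f_k-f_k))/\tilde f_k$. Otherwise the right side is at least 2. Finally, $(1+e^\epsilon f_k)/f_k^2\le6d^2/s^2$ on balanced populations. □

## 7 Lower Bound Analysis

We first reduce every protocol to a class of bounded functions and bound their derivatives. We then prove the three lower bounds in turn.

### 7.1 Analysis of Transcripts

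Our hard inputs are vectors $x\in\{-1,0,1\}^{d'}$, encoded as sets in one of two ways.

- The *value encoding* has $d'=d$. It contains $\langle k,x_k\rangle$ for every $x_k\ne0$.
- The *key encoding* has $d'=\lfloor d/2\rfloor$. It contains $\langle2k-1,1\rangle$ if $x_k=1$, and $\langle2k,1\rangle$ if $x_k=-1$.

In the key encoding, $\mathbb Ex_k=f_{2k-1}-f_{2k}$. Frequency estimates thus give estimates of the numbers $\mathbb Ex_k$ with average squared error at most $6\,MSE_f$.

For a general $t$-read protocol, let $\mathcal X$ be the set of vectors with exactly $s$ nonzero entries. For a size-oblivious protocol, let $\mathcal X=\{-1,0,1\}^{d'}$. Call a function $q$ *admissible* if it takes values in $[1,e^\epsilon]$ and

$$q=\sum_{|I|\le t}q_I,$$

where each $q_I$ is nonnegative and depends only on the coordinates in $I$. Given populations $P_\theta$ on $\mathcal X$ that are polynomial in $\theta$, write $\bar q(\theta)=\mathbb E_{P_\theta}q$.

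**Lemma 7.1.** The probability of each possible transcript $y$ has the form $c(y)\prod_iq_{i,y}(x^{(i)})$, where $x^{(i)}\in\mathcal X$ is the input of user $i$ and each $q_{i,y}$ is admissible. The Fisher information matrix of the transcript has trace $\sum_i\mathbb E_y\|\nabla\ln\bar q_{i,y}(\theta)\|^2$.

PROOF. Let $q_{i,y}(x)$ be the probability that user $i$ sends her messages in $y$ when she is fed the other messages in $y$. The factorization follows from the chain rule. By Definition 1, any two values of $q_{i,y}$ are within a factor $e^\epsilon$. We rescale so that its minimum on $\mathcal X$ is 1.

Expand $q_{i,y}$ over the possible sequences of at most $t$ reads and answers. Each term is a nonnegative factor from the user's coins, which is the same for all $x\in\mathcal X$, times the probabilities of the answers. A lookup contributes the indicator of a condition on one coordinate. A draw contributes $1/s$ times such an indicator. Hence $q_{i,y}$ is admissible.

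The score of the transcript is $\sum_i\nabla\ln\bar q_{i,y}$. The identity $\sum_yc(y)\prod_i\bar q_{i,y}(\theta^{(i)})=1$ holds even when the users have different parameters $\theta^{(i)}$. Differentiating it in $\theta^{(i)}_k$ and $\theta^{(j)}_k$, for $i\ne j$, shows that the cross terms in the squared score have mean zero. □

We use the van Trees inequality [20] in the following form. Suppose that an observation takes finitely many values, with probabilities that are positive polynomials in $\theta\in[-\eta,\eta]^{d'}$. Suppose also that its Fisher information has trace at most $\mathcal I$ everywhere. Then every estimator satisfies, for some $\theta$,

$$\frac1{d'}\,\mathbb E\|\tilde\theta-\theta\|^2\ge\Big(\frac{\mathcal I}{d'}+\frac{\pi^2}{\eta^2}\Big)^{-1}.\tag{4}$$

This is the scalar inequality, applied to each coordinate under independent priors $\eta^{-1}\cos^2(\pi\theta_k/(2\eta))$ and averaged by convexity.

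### 7.2 Analysis of Admissible Functions

The next lemma is the source of the quantity $\tau$. It holds on product spaces, and we will transfer it to $\mathcal X$ afterwards.

**Lemma 7.2.** Let $q$ be admissible on a finite product space $\prod_j\Omega_j$ with $|\Omega_j|\ge2$, and let $\mu=\prod_j\mu_j$ have full support. Put $\bar q=\mathbb E_\mu q$ and $q_j(a)=\mathbb E_\mu[q\mid x_j=a]-\bar q$. Then

$$\sum_j(\max q_j-\min q_j)\le60\,\nu\tau,\qquad \Big(\sum_j\|q_j\|_{L^2(\mu_j)}\Big)^2\le30\,\nu\tau(\bar q-1).$$

PROOF. For each $j$, let $p_{j,z}(a)$, $a\in\Omega_j$, be trigonometric polynomials in $z\in\mathbb C$ with three properties:

1. they sum to 1;
2. they are nonnegative for real $z$;
3. $\sum_a|p_{j,z}(a)|\le\cosh(2\operatorname{Im}z)$.

Define $F(z)=\sum_xq(x)\prod_jp_{j,z}(x_j)-1$. On the real line, $0\le F\le\nu$.

For complex $z$, let $\tilde p_j$ be $|p_{j,z}|$ normalized to a probability distribution. In the term $q_I$, the coordinates outside $I$ sum to 1. Since $q_I\ge0$, we get

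$$|F(z)+1|\le\cosh(2\operatorname{Im}z)^t\sum_I\mathbb E_{\tilde p}\,q_I\le e^\epsilon\cosh(2\operatorname{Im}z)^t.$$

Let $\delta=\Lambda/\sqrt\tau$. Considering $\Lambda\le t$ and $\Lambda>t$ separately shows that

$$t\ln\cosh2\delta\le t\min\{2\delta^2,2\delta\}\le2\Lambda.$$

Also $(e^\epsilon+1)/\nu\le1+2/\epsilon\le e^{2\Lambda}$. Hence $|F|\le\nu e^{4\Lambda}$ on the lines $\operatorname{Im}z=\pm\delta$. By Hadamard's three-lines theorem,

$$|F(z)|\le\nu e^{4\sqrt\tau\,|\operatorname{Im}z|}\qquad\text{for }|\operatorname{Im}z|\le\delta.$$

Cauchy's estimate on discs of radius $1/(2\sqrt\tau)\le\delta$ now gives

$$|F''|\le8e^2\nu\tau\le60\,\nu\tau\quad\text{on }\mathbb R.\tag{5}$$

We apply (5) to two families. Both satisfy the three properties, because $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)$.

First, fix points $a_j\in\Omega_j$ and take $p_{j,z}=\mu_j\cos^2z+\mathbf 1_{a_j}\sin^2z$. Then $F''(0)=2\sum_jq_j(a_j)$. Choosing all $a_j$ to be maximizers, and then minimizers, proves the first inequality.

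Second, take $p_{j,z}=(\sqrt{\mu_j}\cos z+v_j\sin z)^2$ with $v_j=\sqrt{\mu_j}\,q_j/\|q_j\|_{L^2(\mu_j)}$. This is a unit vector orthogonal to $\sqrt{\mu_j}$. If $q_j=0$, take any such vector. Then $F(0)=\bar q-1$ and $F'(0)=2\sum_j\|q_j\|_{L^2(\mu_j)}$. Since $F\ge0$ on $\mathbb R$, Taylor's theorem and (5) give $F'(0)^2\le120\,\nu\tau F(0)$. This is the second inequality. □

For $\theta\in[-\frac12,\frac12]^{d'}$, let $P_\theta$ be the following population. The support of $x$ is a uniform set of $s$ coordinates. On the support, the signs $x_k$ are independent with means $\theta_k$.

**Lemma 7.3.** For both encodings, every admissible $q$ on the vectors with exactly $s$ nonzero entries satisfies $\|\nabla\ln\bar q(\theta)\|^2=O(s^2/(dV))$.

PROOF. *Step 1: a random product structure.* Let $b=\lfloor d'/s\rfloor\ge d/(6s)$. Let $\Pi=(B_1,\dots,B_s)$ be uniformly random disjoint blocks of $b$ coordinates each. Choosing one signed coordinate from each block, with probabilities $\mu_j(k,\pm)=(1\pm\theta_k)/(2b)$, generates $P_\theta$. Given $\Pi$, the function $q$ is admissible on the product of the sets $B_j\times\{\pm\}$. Let $\bar q_\Pi$ and $q_j$ be as in Lemma 7.2.

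Define $\Delta^\Pi_k=\frac12(q_j(k,+)-q_j(k,-))$ for $k\in B_j$, and $\Delta_k^\Pi=0$ outside the blocks. With $\Delta=\mathbb E_\Pi\Delta^\Pi$, we have $\nabla\bar q=\Delta/b$. We may assume that $\Delta\ne0$.

Let $\alpha_j$ and $\beta_j$ be the $\ell_2$ and $\ell_\infty$ norms of $\Delta^\Pi$ on $B_j$. Since $\mu_j\ge1/(4b)$, we have $\alpha_j^2\le2b\|q_j\|^2_{L^2(\mu_j)}$. Also $\beta_j\le\frac12(\max q_j-\min q_j)\le\nu/2$. The functions $q_j(x_j)$ are orthogonal projections of $q$ and are mutually orthogonal, so

$$\sum_j\|q_j\|^2_{L^2(\mu_j)}\le\operatorname{Var}(q\mid\Pi)\le\nu(\bar q_\Pi-1).$$

Put $W=\nu(\bar q-1)$. Lemma 7.2 and Jensen's inequality give

$$\mathbb E\sum_j\alpha_j\le\sqrt{60b\tau W},\qquad \mathbb E\sum_j\alpha_j^2\le2bW,\qquad \sum_j\beta_j\le30\nu\tau,\qquad \sum_j\beta_j^2\le15\nu^2\tau.\tag{6}$$

In particular, $\|\Delta\|^2\le2bW$.

*Step 2: the blocks are evenly loaded.* For a nonnegative vector $c$, write $c(B_j)=\sum_{k\in B_j}c_k$. This sum has mean at most $\|c\|_1/s$. Its variance is at most $\|c\|^2/s$, because the events $k\in B_j$ are negatively correlated. Thus

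$$\sum_j\mathbb E\big(c(B_j)-\|c\|_1/s\big)_+^2\le\|c\|^2.\tag{7}$$

*Step 3: large and small entries.* Write $\Delta=\xi+\zeta$, where $\xi$ keeps the $\lfloor s^2/\tau\rfloor$ entries of largest magnitude, or all entries if there are fewer. Then

$$\|\xi\|_1\le s\|\Delta\|/\sqrt\tau,\qquad \|\zeta\|_\infty^2\le\tau\|\Delta\|^2/s^2.$$

For the large entries, apply (7) with $c=|\xi|$. Together with (6) and the Cauchy–Schwarz inequality, it gives

$$\langle\xi,\Delta\rangle\le\mathbb E\sum_jc(B_j)\beta_j\le\frac{\|\xi\|_1}s\,30\nu\tau+\|\xi\|\sqrt{15\nu^2\tau}\le34\,\nu\sqrt\tau\,\|\Delta\|.$$

For the small entries, take $c_k=\zeta_k^2$ and $R=\|\Delta\|/\sqrt s$. Then $\|c\|_1/s\le R^2$ and $\|c\|^2\le\tau R^4$. By concavity, $\sqrt{c(B_j)}\le R+(c(B_j)-R^2)_+/(2R)$. In the same way we obtain

$$\langle\zeta,\Delta\rangle\le\mathbb E\sum_j\sqrt{c(B_j)}\,\alpha_j\le R\sqrt{60b\tau W}+\frac{\sqrt\tau R^2}{2R}\sqrt{2bW}\le9\sqrt{b\tau W/s}\;\|\Delta\|.$$

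Adding the two bounds gives $\|\Delta\|^2=O(\tau(\nu^2+bW/s))$.

*Step 4: conclusion.* Since $1\le\bar q\le e^\epsilon$, we have $W/\bar q^2\le\nu^2e^{-\epsilon}$. Steps 1 and 3 yield

$$\|\nabla\ln\bar q\|^2=\frac{\|\Delta\|^2}{b^2\bar q^2}=O\Big(\frac{\nu^2}{be^\epsilon}\min\Big\{1,\ \tau\Big(\frac{e^\epsilon}b+\frac1s\Big)\Big\}\Big).$$

As $e^\epsilon/b+1/s\le7/\rho$, this is $O(s^2/(dV))$. □

### 7.3 Optimality of ProbeKV

**Theorem 7.4.** Let $2\le s\le d/2$, $0<\epsilon\le\ln(d/s)$ and $t\ge1$. Among all $t$-read protocols, the optimal worst-case errors are

$$MSE_f=\Theta\Big(\frac Vn\Big)\quad\text{for }n\ge\frac{d^2V}{s^2},\qquad\qquad MSE_\Psi=\Theta\Big(\min\Big\{1,\frac{d^2V}{s^2n}\Big\}\Big)\quad\text{for all }n,$$

the latter over balanced populations.

PROOF. The upper bounds are Theorem 6.3. By Lemmas 7.1 and 7.3, the trace of the Fisher information under $P_\theta$ is $O(ns^2/(dV))$. By (4), every estimator of $\theta$ has average squared error $\Omega(\min\{1,d^2V/(s^2n)\})$ for some $\theta$.

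In the value encoding, $f_k=s/d$ and $\Psi_k=\theta_k$, which proves the bound for means. In the key encoding, $\mathbb Ex_k=(s/d')\theta_k$, so $MSE_f=\Omega(\min\{s^2/d^2,V/n\})$. □

For $t=2$ we have $V=\Theta(\min\{d,s^2e^\epsilon\}/\nu^2)$, the same order as for $t=1$. So no change to the budget allocation, perturbation or virtual iterations of $PrivKVM^*$ can beat the best one-read protocol by more than a constant in the worst case.

### 7.4 Protocols with One Kind of Read

For $\epsilon\le\ln3$, Algorithm 1 uses only lookups or only draws, so combining them gains at most a constant factor. This fails for large $\epsilon$.

**Theorem 7.5.** Let $t\ge2$, $e^\epsilon=t^2$, $s=4t^3$, $d=4t^6$ and $n\ge dt^2$. ProbeKV makes at most one draw and $t-1$ lookups, and has $MSE_\Psi=O(dt/n)$ on balanced populations. Every $t$-read protocol that uses only lookups, or only draws, has $MSE_\Psi=\Omega(dt^2/n)$ on some balanced population.

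PROOF. Here $A>1$, $d\le s^2e^\epsilon$, $\rho=\tau=t$ and $V=\Theta(t)$. The first claim therefore follows from Theorem 6.3. For the second, we use $P_\theta$ in the value encoding. By (4), it suffices to show that the trace of the Fisher information is $O(n/t^2)$.

*Case 1: only lookups.* Reveal all lookups and their answers to the collector, and apply (4) to this larger observation. The score for $\theta_k$ is the sum of $x_k/(1+\theta_kx_k)$ over the users who looked up $k$ and hold it. In the order in which they are revealed, these terms are martingale differences with conditional variance $1/(1-\theta_k^2)\le4/3$. Given the past, a lookup of a new key succeeds with probability at most $s/(d-t)$. The trace is thus at most $\frac43nts/(d-t)\le2n/t^2$.

*Case 2: only draws.* In the expansion of Lemma 7.1, each $q_I$ now vanishes unless $I$ lies in the support of $x$. Let $\psi_I$ be its mean under $P_\theta$ given that event. The event has probability $p_{|I|}$, where $p_j=\prod_{l<j}(s-l)/(d-l)$. Put

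$$c_k=\sum_{I\ni k}\psi_I\,p_{|I|}.$$

Then $\sum_kc_k\le t\bar q$. Since $|x_k/(1+\theta_kx_k)|\le2$, we also have $|\partial_k\bar q|\le2c_k$.

Let $K$ consist of the $t^2$ keys with the largest $c_k$. Form a support from $K$ and a uniform set of $s-t^2$ other keys, with signs as in $P_\theta$. If $|I|=j\le t$ and $|I\cap K|=i\ge1$, this support contains $I$ with probability

$$\prod_{l<j-i}\frac{s-t^2-l}{d-t^2-l}\ \ge\ p_{j-i}\Big(1-\frac{t^3}{s-t}\Big)\ \ge\ \frac12\Big(\frac ds\Big)^ip_j\ \ge\ \frac{d}{2s}\,i\,p_j.$$

The mean of $q$ under this distribution is at most $e^\epsilon$. Hence $\sum_{k\in K}c_k\le2se^\epsilon/d=2/t$, and $c_k\le2/t^3$ outside $K$. It follows that $\sum_kc_k^2\le(4+2\bar q)/t^2$, and so $\|\nabla\ln\bar q\|^2\le24/t^2$. Lemma 7.1 completes the proof. □

### 7.5 Size-Oblivious Protocols

ProbeKV needs $|S|$ in order to pad, whereas $PrivKVM^*$ does not. The next theorem shows that this knowledge is essential for large $n$. Write $N=n\epsilon^2$.

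**Theorem 7.6.** Let $\epsilon\le1$ and $t\le s$.

(a) Let $h$ be an integer with $\min\{t,\Lambda\}\le h\le t$, and suppose that $N\ge d^{2h+3}$. Then every size-oblivious $t$-read protocol has $MSE_f=\Omega(hd/(tN))$ on some population. In particular, the error is $\Omega(d/N)$ once $N\ge d^{2t+3}$.

(b) If $s\le d^{1/4}$ and $N\ge d^{2\lceil\Lambda\rceil+3}$, the optimal worst-case error of such protocols is

$$MSE_f=\Theta\Big(\frac dN\min\Big\{1,\frac{\log N}{t\log d}\Big\}\Big).$$

PROOF. (a) We construct populations of small sets whose parameters are as hard to estimate as those of a population of large sets. We use the key encoding. Let $q$ be admissible on $\{-1,0,1\}^{d'}$.

*Step 1: a polynomial.* Let $Q_p$ have independent coordinates, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Let $U_j$ be uniform on the vectors with $j$ nonzero entries. Define

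$$\Gamma_k(p)=\frac{\mathbb E_{Q_p}[q\,x_k]}p=\sum_{j=0}^{d'-1}\binom{d'-1}jp^j(1-p)^{d'-1-j}\,\Delta_{k,j},\qquad \Delta_{k,j}=\mathbb E_{U_{j+1}}[q\,x_k\mid x_k\ne0].$$

Only the terms $q_I$ with $k\in I$ contribute, so $\Gamma_k$ has degree less than $t$. For $p\in(0,1]$, the functions $x_k/\sqrt p$ are orthonormal and have mean zero. Since $\operatorname{Var}q\le\nu^2/4\le\epsilon^2$, Bessel's inequality gives $\|\Gamma(p)\|\le\epsilon/\sqrt p$.

*Step 2: truncation.* Let $R=h/t$, let $z$ be complex with $|z|=R$, and put $\tilde p=|z|/(|z|+|1-z|)\le R$. For every complex unit vector $u$,

$$\Big|\sum_ku_k\Gamma_k(z)\Big|\le\frac{(1+2R)^t}R\sum_I\mathbb E_{Q_{\tilde p}}\Big[q_I\Big|\sum_{k\in I}u_kx_k\Big|\Big]\le\frac{e^{2h}}R\,\mathbb E_{Q_{\tilde p}}\Big[q\,\Big|\sum_ku_kx_k\Big|\Big]\le\frac{e^{2h+1}}{\sqrt R}.$$

The first inequality takes absolute values as in Lemma 7.2. The second is Jensen's inequality over the coordinates outside $I$. The third uses $q\le e$ and $\mathbb E|\sum_ku_kx_k|^2=\tilde p$.

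Fix $p=R/16$, and let $\Gamma^{<h}$ consist of the terms of $\Gamma$ of degree less than $h$. If $h=t$, then $\Gamma^{<h}=\Gamma$. Otherwise $h\ge\Lambda$, and Cauchy's estimate gives

$$\|\Gamma(p)-\Gamma^{<h}(p)\|\le\frac{e^{2h+1}}{\sqrt R}\sum_{i\ge h}16^{-i}\le\frac{3\cdot2^{-h}}{\sqrt R}\le\frac{2\epsilon}{\sqrt R}.$$

In both cases, $\|\Gamma^{<h}(p)\|\le6\epsilon\sqrt{t/h}$.

*Step 3: the populations.* Truncate the polynomial $\binom{d'-1}jp^j(1-p)^{d'-1-j}$ to degrees less than $h$, and let $c_j$ be its value at our fixed $p$. These numbers do not depend on $q$, and they satisfy

$$\Gamma_k^{<h}(p)=\sum_{j<h}c_j\Delta_{k,j},\qquad \sum_{j<h}c_j=1,\qquad |c_j|\le3d^{h-1}.$$

For $\|\theta\|_\infty\le\eta=1/(3hd^h)$, define

$$P'_\theta(x)=\frac1h\sum_{j<h}U_{j+1}(x)\Big(1+\frac{hd'c_j}{j+1}\langle\theta,x\rangle\Big).$$

This is a probability distribution on sets of at most $h\le s$ pairs. Since $\mathbb E_{U_{j+1}}[x_kx_l]=\mathbf 1\{k=l\}(j+1)/d'$, it has $\mathbb Ex_k=\theta_k$. Direct differentiation gives $\nabla\bar q=\Gamma^{<h}(p)$.

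By Lemma 7.1 and $\bar q\ge1$, the trace of the Fisher information is at most $36Nt/h$. The assumption on $N$ gives $\pi^2/\eta^2=O(Nt/(hd'))$. Part (a) now follows from (4).

(b) Let $\ell=\log N/\log d\ge5$. The lower bound is part (a) with $h=\min\{t,\lfloor(\ell-3)/2\rfloor\}$, which is at least $\min\{t,\ell/7\}$.

For the upper bound, put $s'=\max\{2,\min\{t,\lceil\ell\rceil\}\}\le s$. Each user publishes a uniform set $C$ of $t$ keys and looks up all of them. If she finds more than $s'$ pairs, she discards them all. She then runs ProbeKV on the pairs she kept, with size bound $s'$ and no limit on reads of this local copy. For each $C$, the report is $\epsilon$-LDP by Theorem 6.2.

The collector multiplies her estimate for key $k$ by $(d/t)\mathbf 1\{k\in C\}$. By Theorem 6.3, the average over users has variance $O(ds'/(tN))$. If $s'\ge t$, nothing is discarded and there is no bias. Otherwise $s'\ge\ell$. The bias is then at most the probability that $C$ contains $s'$ further held keys, given $k\in C$. This is at most $(st/d)^{s'}\le d^{-s'/2}\le N^{-1/2}$, so the squared bias is within the variance bound. □

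For example, take $d=s^2$, $\epsilon\le1$ and $t\le s$, with $n$ large. ProbeKV then uses only lookups, and its error is smaller than that of every size-oblivious protocol by a factor $\Omega(\min\{\tau,s\})$.

## 8 Conclusion

We have determined, up to constants and for $\epsilon\le\ln(d/s)$, the worst-case accuracy that lookups and draws can give in locally private key-value collection. Further phases do not improve it, whereas further reads do, at a rate that is quadratic when $\epsilon$ is small enough. Combining the two kinds of read can give a polynomial gain when $\epsilon$ is large. For $\epsilon\le1$ and very large $n$, the single lookup on which $PrivKVM^*$ is built is order-optimal for frequencies among size-oblivious protocols with up to $s$ lookups.

We have not optimized the constants or the length of the reports, and we have not evaluated ProbeKV experimentally. The range $\epsilon>\ln(d/s)$ and other access operations, such as ordered scans, remain open.
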